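# On the asymptotic exactness of conditional risk bounds for scenario equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garatti and Campi assess the risk of a scenario solution conditionally on its complexity. They combine a prior with an explicit bound on the probability that a problem with $d$ variables and $N$ scenarios has $h$ support constraints and risk above $\epsilon$. For optimization problems, this bound has recently been improved. We show that for equilibrium problems, where it remains valid, it is asymptotically exact, constant included, provided that $1\le d-h=o(d)$, $\epsilon\le 1/(8\ln d)$ and $(N\epsilon/h-1)\sqrt{d-h}\to\infty$. The examples are nondegenerate $d$-player games with a unique Nash equilibrium for every sample. If $d-h\to\infty$, strongly monotone variational inequalities do as well. If $N\epsilon/h$ stays bounded away from 1, the games also attain the conditional bound asymptotically, for every prior on the probability of complexity $h$ that is supported in $[d^{-2},1-d^{-2}]$.

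**Key words.** scenario approach, conditional risk, Nash equilibrium, variational inequality, lower bounds

**MSC codes.** 90C15, 90C33, 91A10, 60C05

## 1. Introduction

Let $\mathcal X$ and $\mathcal X_\delta$ be closed convex subsets of $\mathbb R^d$, where $\delta$ is random with law $\mathbb P$, and let $F:\mathcal X\to\mathbb R^d$. Given independent scenarios $\delta_1,\dots,\delta_N$, the *scenario equilibrium problem* is

$$\text{find } x\in\mathcal X_N:=\mathcal X\cap\bigcap_{i=1}^N\mathcal X_{\delta_i}\ \text{ such that }\ F(x)^T(y-x)\ge0\ \ \forall y\in\mathcal X_N.\tag{1.1}$$

A constant $F$ gives a convex scenario program. When $F$ collects the derivatives of the players' costs with respect to their own actions, (1.1) describes equilibria of games with uncertain constraints. See [3, 10] for the scenario approach to games. Measurability is assumed throughout.

**Assumption 1.1** (existence and uniqueness). For every finite list of scenarios, including the empty one, (1.1) has exactly one solution, denoted by $x_N^*$. ⋆

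**Definition 1.2** (risk and complexity). The *risk* of $x$ is $V(x)=\mathbb P\{x\notin\mathcal X_\delta\}$. A constraint is *of support* if deleting it changes the solution. The *complexity* $s_N^*$ is the number of support constraints. ⋆

**Assumption 1.3** (nondegeneracy). For every sample size, almost surely, the support constraints alone give the same solution as the whole sample. ⋆

### 1.1. Review of earlier results

Suppose that the law of the scenarios is $\mathbb P_\vartheta$, with $\vartheta$ drawn from a prior. Write $\mathrm P$ for the joint law of $\vartheta$ and the sample, and $\pi'_h$ for the law of $\mathbb P_\vartheta^N\{s_N^*=h\}$. For nondegenerate convex programs, Garatti and Campi [5, Theorems 2.1 and 3.1] prove

$$\mathbb P^N\{V(x_N^*)>\epsilon\wedge s_N^*=h\}\le\bar b_h(\epsilon),\tag{1.2}$$

$$\mathrm P\{V_\vartheta(x_N^*)>\epsilon\mid s_N^*=h\}\le U_h(\epsilon):=\frac{\int\min\{p,\bar b_h(\epsilon)\}\,\pi'_h(\mathrm dp)}{\int p\,\pi'_h(\mathrm dp)}.\tag{1.3}$$

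We only need the case $1\le h<d\le N$ and $\epsilon\le h/(d-1)$. Among $N$ independent uniform points of $[0,1]$, let $Y$ count those below $\epsilon$, and let $Y'$ count those below $\epsilon(d-1)/h$. Formula (3.1) of [5] then reads

$$\bar b_h(\epsilon)=\Pr\{Y'\le d-1\}+\frac{\Pr\{Y=h,\ Y'\ge d\}}{\Pr\{Y=h\mid Y'=d-1\}}.\tag{1.4}$$

The lower bound offered for comparison in [5] is $\Pr\{Y\le h-1\}$.

Calafiore [1, Theorem 1] has since studied *ordered* decision rules, which include scenario programs. For these rules, the supremum of $\mathbb P^N\{V(x_N^*)>\epsilon\wedge s_N^*\le h\}$ is exactly $\Pr\{Y\le h\}$. He also shows by a cyclic example that this bound can fail without the ordering [1, Proposition 2]. The tightness results for wait-and-judge certificates in [11] and [1, section 3.2] concern a particular confidence curve that involves all complexities at once. They do not give the worst case at a single complexity, which is what (1.3) requires.

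### 1.2. Contribution of this paper

The proof of (1.2) never compares the costs of two solutions, so it also applies to (1.1). We ask how much room it leaves in this larger class.

For complexities $h=d-o(d)$ and the risk levels in (2.2) below, it asymptotically leaves none. Thus, in this range, no improvement of (1.2) by a fixed factor can follow from convexity of the constraints, the dimension, uniqueness and nondegeneracy alone. The same is true of (1.3) under the conditions of Theorem 2.3.

Section 2 states the results. Section 3 contains the main construction, which selects $h$ out of $d$ random variables with a prescribed sum, without looking at the variables left out. Sections 4 and 5 turn it into equilibrium problems.

## 2. Exactness of the bounds

Let $f_k$ be the density of a sum of $k$ independent exponential variables of mean 1, and put

$$\rho_k=\frac1{\max f_k}=\frac{(k-1)!\,e^{k-1}}{(k-1)^{k-1}},\qquad g=d-h,\qquad \lambda=\frac{N\epsilon}h,\qquad B=\binom Nh\epsilon^h(1-\epsilon)^{N-h}.$$

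The sequence $\rho_k$ is increasing and starts with $1,e,e^2/2$. By Stirling's formula, $\sqrt k\le\rho_k\le3\sqrt k$ and $\rho_k\sim\sqrt{2\pi k}$.

We first record that the upper bounds carry over. The arguments are those of [2, 4, 10].

**Proposition 2.1.** *Under Assumptions 1.1 and 1.3, (1.2) holds for problem (1.1). If Assumption 1.3 holds for every $\mathbb P_\vartheta$, so does (1.3).*

*Proof.* By uniqueness, adding constraints that a solution already satisfies does not change it.

Apply Helly's theorem to the sets $\mathcal X\cap\mathcal X_{\delta_i}$ together with $\{y:F(x_N^*)^T(y-x_N^*)<0\}$. It shows that at most $d$ scenarios already give the solution $x_N^*$. Hence $s_N^*\le d$.

By the first observation and nondegeneracy, the following two events agree up to a null set:

- the support constraints among $n$ scenarios are the first $k$;
- $s_k^*=k$, and $x_k^*$ satisfies the other $n-k$ constraints.

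Setting $\mu_k(\mathrm dv)=\mathbb P^k\{V(x_k^*)\in\mathrm dv\wedge s_k^*=k\}$, we obtain

$$\mathbb P^n\{V(x_n^*)\in\mathrm dv\wedge s_n^*=k\}=\binom nk(1-v)^{n-k}\mu_k(\mathrm dv).$$

Integrating and summing over $k$ gives, for $\xi(t)=t^n$,

$$\sum_{k=0}^d\frac1{k!}\int\xi^{(k)}(1-v)\,\mu_k(\mathrm dv)=\xi(1).\tag{2.1}$$

By linearity and density, (2.1) holds for all $\xi\in C^d[0,1]$. So $\xi(1)$ bounds the left side of (1.2) whenever $\xi^{(k)}\ge0$ for $0\le k\le d$ and $\xi^{(h)}(t)/h!\ge\binom Nht^{N-h}$ on $[0,1-\epsilon)$. The proof of [5, Theorem 3.1] shows that the infimum of $\xi(1)$ over such functions is at most $\bar b_h(\epsilon)$. This gives (1.2).

The left side of (1.2) is also at most $\mathbb P^N\{s_N^*=h\}$. Integrating over $\vartheta$ gives (1.3). ∎

Our main results are the following.

**Theorem 2.2.** *For every $\eta\in(0,1)$ there is $\kappa>0$ such that the following holds whenever*

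$$1\le d-h\le\kappa d,\qquad \frac hN\Big(1+\frac1{\kappa\sqrt{d-h}}\Big)\le\epsilon\le\frac1{8\ln d}.\tag{2.2}$$

*(a) There is a game with $d$ players and scalar actions that satisfies Assumptions 1.1 and 1.3 and for which*

$$\mathbb P^N\{V(x_N^*)>\epsilon\wedge s_N^*=h\}\ge(1-\eta)\max\{\bar b_h(\epsilon),\rho_gB\}.\tag{2.3}$$

*Each cost is a strictly convex quadratic in the player's own action, and each scenario bounds the action of at most one player.*

*(b) If also $d-h\ge1/\kappa$, then (2.3) is achieved by a nondegenerate problem (1.1) in $\mathbb R^d$ whose $F$ is Lipschitz and strongly monotone, with at most one linear inequality per scenario.*

**Theorem 2.3.** *For every $\eta\in(0,1)$ there is $\kappa>0$ with the following property. Assume (2.2) and $N\epsilon\ge(1+\eta)h$. Then there is a single $d$-player game satisfying Assumption 1.1 such that every law $\pi'_h$ on $[d^{-2},1-d^{-2}]$ is induced by a prior over nondegenerate scenario laws for which*

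$$(1-\eta)\,U_h(\epsilon)\le\mathrm P\{V_\vartheta(x_N^*)>\epsilon\mid s_N^*=h\}\le U_h(\epsilon).$$

*Remark 2.4* (the value of having a cost). For scenario programs, [1] gives the bound $\Pr\{Y\le h\}\le B\lambda/(\lambda-1)$. For large $\lambda$, the games in Theorem 2.2 exceed it by a factor close to $\rho_{d-h}$. This factor is $e$ for $h=d-2$ and grows like $\sqrt{2\pi(d-h)}$. ⋆

*Remark 2.5* (about the prior). Theorem 2.3 prescribes only the marginal $\pi'_h$, which is all that (1.3) uses. Under the flat Dirichlet prior of [5], this marginal is $\mathrm{Beta}(1,d)$, and it gives $[d^{-2},1-d^{-2}]$ probability at least $1-2/d$. The theorem applies to its normalized restriction to this interval. ⋆

### 2.1. A simple estimate of $\bar b_h(\epsilon)$

**Lemma 2.6.** *If $\lambda>1$, then*

$$\bar b_h(\epsilon)\le\Big(\frac{\rho_g\rho_{h+1}}{\rho_d}+\frac2{\lambda-1}\Big)B.$$

*In particular, (2.2) with $\kappa\le1/2$ implies $\bar b_h(\epsilon)\le(1+2\kappa)\rho_gB$.*

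*Proof.* Direct substitution gives $1/\Pr\{Y=h\mid Y'=d-1\}=\rho_g\rho_{h+1}/\rho_d$. Moving $\Pr\{Y'=d-1\}$ from the first term of (1.4) to the second yields

$$\bar b_h(\epsilon)\le\Pr\{Y'\le d-2\}+\frac{\rho_g\rho_{h+1}}{\rho_d}B.$$

A binomial variable $X$ with mean $\lambda j$ satisfies $\Pr\{X=i-1\}\le\Pr\{X=i\}/\lambda$ for $1\le i\le j$. Also, an integer mean of a binomial law is a median [6], so $\Pr\{Y\le h\mid Y'=i\}\ge1/2$ for $i\le d-1$. Therefore

$$\Pr\{Y'\le d-2\}\le\frac1\lambda\Pr\{Y'\le d-1\}\le\frac2\lambda\Pr\{Y\le h\}\le\frac{2B}{\lambda-1}.$$

The last assertion follows from $\rho_{h+1}\le\rho_d$ and $1/(\lambda-1)\le\kappa\sqrt g\le\kappa\rho_g$. ∎

## 3. Selecting variables with a prescribed sum

In this section $v_1,v_2,\dots$ are independent exponential variables of mean 1. We write $v_I=(v_j)_{j\in I}$ and $S_I=\sum_{j\in I}v_j$. We shall use the local limit theorem

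$$\sqrt{2\pi k}\,f_k(k+z\sqrt k)\to e^{-z^2/2}\quad\text{as }k\to\infty,\text{ uniformly for bounded }z.\tag{3.1}$$

**Definition 3.1** (selector). A *selector* of *order* $n$ on $D$ variables is a family of Borel sets $A_I\subseteq\mathbb R_+^I$, indexed by some $n$-element sets $I\subseteq\{1,\dots,D\}$. The set $I$ is *selected* at $v\in\mathbb R_+^D$ if $v_I\in A_I$.

- The *deficit* is $D-n$.
- The *mass* is $\sum_I\Pr\{v_I\in A_I\}$.
- The *multiplicity* is the largest number of sets selected at one point. The selector is *exclusive* if its multiplicity is at most 1.
- The selector is *$(\alpha,\beta)$-spaced* if $\alpha<|S_I-S_{I'}|\le\beta$ whenever distinct sets $I,I'$ are selected at the same point. ⋆

For example, the conditions $v_1<1<v_2$, $v_2<1<v_3$ and $v_3<1<v_1$ define an exclusive selector of order 2, although no variable is common to all three.

Exclusive selectors are continuous relatives of Tuza's weakly cross-intersecting set pairs [13]. For those, Király, Nagy, Pálvölgyi and Visontai [7] gained a factor $2-o(1)$ over the ordered case by a cyclic construction.

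**Theorem 3.2.** *For every $\eta\in(0,1)$ there are $\kappa_0>0$ and $M$ such that, for $1\le g\le\kappa_0h$, some exclusive selector of order $h$ on $h+g$ variables has these properties:*

1. *every selected set satisfies $h-\eta\le S_I\le h$;*
2. *the mass is at least $(1-\eta)\rho_g/\sqrt{2\pi h}$;*
3. *every index set contains $K=\{1,\dots,\lceil h/2\rceil\}$;*
4. *the variables split into at most $\eta g+M$ groups such that every index set is a union of groups.*

The constant $\rho_g$ has a simple interpretation. The omitted variables are independent of the selection. Adding them spreads the mass into a bump of height about $\text{mass}/\rho_g$, which must fit under $f_{h+g}$. The theorem asks that the bump nearly touch $f_{h+g}$. We therefore cannot lose a fixed fraction of the mass at any scale between $\eta$ and $\sqrt g$.

### 3.1. From spaced to exclusive selectors

**Lemma 3.3.** *Consider an $(\alpha,\infty)$-spaced selector of order $n_0$ on $D$ variables, with mass $W$ and multiplicity at most $MW$, where $M\ge1$. Let $n\ge2D$ and $k=n-n_0$. Append the same $k$ new variables to all index sets, and require in addition that the sum lie in $[t-\alpha,t]$. The resulting selector is exclusive. For every $R>0$, its mass is at least*

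$$\Big(1-\frac{4MD}{R^2}\Big)\,W\alpha\,\inf\{f_k(y):|y-k|\le R+|t-n|+\alpha\}.$$

*Proof.* Exclusivity follows from the spacing.

Write $S_I-n_0$ as the centered sum of all $D$ variables minus the centered sum of the omitted ones. The latter is independent of $v_I$, so

$$\sum_I\mathbb E\big[\mathbf 1_{A_I}(S_I-n_0)^2\big]\le2MWD+2W(D-n_0)\le4MWD.$$

By Markov's inequality, the selections with $|S_I-n_0|\le R$ have mass at least $(1-4MD/R^2)W$. Integrating over the sum of the new variables gives the claim. ∎

### 3.2. Prescribing what is left out

Let $\Sigma$ be an alphabet of $Q\ge2$ letters with a probability $\nu$. A *line* in direction $i$ is a set of $Q$ words of $\Sigma^m$ that agree outside position $i$. Let $\mathcal R$ be a random subset of $\Sigma$ such that, for some $G\ge1$,

$$\Pr\{\sigma\in\mathcal R\}\ge G\,\nu(\sigma)\qquad\forall\sigma\in\Sigma.\tag{3.2}$$

Two distinct letters are *partners* if, with positive probability, both belong to $\mathcal R$.

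The next lemma is in the spirit of Rödl's nibble [12]. Treating one direction at a time makes the required independence exact.

**Lemma 3.4.** *For $0<\zeta<1/4$ there are $m\le(Q/\zeta)^{Q+3}$ and a family $\mathcal L$ of lines in $\Sigma^m$ such that $\sum_{\Lambda\in\mathcal L}\nu^m(\Lambda)\ge(1-4\zeta)G$ and the following holds. If two lines of $\mathcal L$, in directions $i\ne j$, contain a word $a$, then $a_i$ and $a_j$ are partners.*

*Proof.* Summing (3.2) gives $G\le Q$. Put $\gamma=\zeta/Q$, $w=\gamma^{Q+2}$ and $m=\lfloor(1-2\zeta)G/w\rfloor$.

Independently for each word $a$, let $\mathcal R_a$ be a copy of $\mathcal R$ with probability $1-2\zeta$, and a uniformly chosen singleton otherwise. Declare the *slot* $(a,\sigma)$ open if $\sigma\in\mathcal R_a$. This happens with probability

$$p_\sigma\ge(1-2\zeta)G\nu(\sigma)+2\gamma.$$

Call a string *moderate* if its letter counts satisfy $p_\sigma-wn_\sigma\ge\gamma$ for all $\sigma$. Prefixes of moderate strings are moderate.

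At step $t=1,\dots,m$, examine each line $\Lambda$ in direction $t$ whose prefix $a_1\cdots a_{t-1}$ is moderate, and let $n_\sigma$ be the counts of this prefix. If the $Q$ slots $(a,a_t)$, $a\in\Lambda$, are all open, accept $\Lambda$ with probability

$$\frac{w}{\prod_\sigma(p_\sigma-wn_\sigma)}\le1,$$

using a fresh coin. On acceptance, close these slots. Two accepted lines through $a$ use different letters of $\mathcal R_a$, so these letters are partners.

We claim that, if $a_1\cdots a_{t-1}$ is moderate, then the slot $(a,\sigma)$ is open before step $t$ with probability $p_\sigma-wn_\sigma$. This is clear for $t=1$.

Assume it for $t$. Before step $t$, the slots of $a$ depend only on the random choices made within the set of words that agree with $a$ in positions $t,\dots,m$. For the $Q$ words of a line in direction $t$, these sets are disjoint. The states of the $Q$ slots of an examined line are therefore independent, and the line is accepted with probability exactly $w$. Acceptance closes $(a,a_t)$ and no other slot of $a$. This proves the claim for $t+1$.

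For a word drawn from $\nu^m$, the variable $wn_\sigma$ has mean at most $p_\sigma-2\gamma$ and variance at most $wG\nu(\sigma)$. By Chebyshev's inequality, the word fails to be moderate with probability at most $wG/\gamma^2\le\zeta$. The expected total measure of the accepted lines is thus at least $(1-\zeta)mw\ge(1-4\zeta)G$. Some outcome achieves this. ∎

A *block* on $b$ variables is a measurable rule that returns a nonempty set $Z\subseteq\{1,\dots,b\}$ and a letter. We require that each event $\{Z=I,\ \text{letter}=\sigma\}$ depend only on $v_I$. The rule may use an independent random seed, in which case the requirement applies to every value of the seed. A block is *plain* if $Z$ always consists of all $b$ variables.

**Lemma 3.5.** *Let the letter of a block have law $\nu$, and assume (3.2). Suppose that any two outcomes whose letters are partners have the same $|Z|$, and that their sums $S_Z$ differ by an amount in $(\alpha,\beta]$. With $\zeta$ and $m$ as in Lemma 3.4, there is an $(\alpha,\beta)$-spaced selector of mass at least $(1-4\zeta)G$ on at most $2mb$ variables.*

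*If each letter has at most one partner, the multiplicity is at most 2. For a plain block, the variables form $m$ groups of size $b$, and each index set omits exactly one group.*

*Proof.* Take $m$ independent copies of the block, with sets $Z_1,\dots,Z_m$ and word of letters $a$. Take also $mb$ filler variables. Whenever the line through $a$ in direction $i$ belongs to $\mathcal L$, select $\bigcup_{j\ne i}Z_j$, completed to $mb$ elements by the first fillers.

For fixed seeds, the selection of a set depends only on its own variables. If directions $i\ne j$ both give selected sets, then $a_i$ and $a_j$ are partners. The two sets then use the same fillers, and their sums differ by $|S_{Z_i}-S_{Z_j}|$. This gives the spacing and the multiplicity bound.

The mass, averaged over the seeds, is $\sum_{\Lambda\in\mathcal L}\nu^m(\Lambda)$. Fix seeds that achieve at least this value. For a plain block, omit the fillers. ∎

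### 3.3. The largest and the smallest scales

**Lemma 3.6.** *Let $0<\eta<1/10$.*

*(a) If $2\le\sqrt b/\alpha\le H$, there is an $(\alpha,\infty)$-spaced selector of mass at least $(1-\eta)\rho_b/\alpha$. Its variables form groups of size $b$, each index set omits one group, and the number of groups is bounded in terms of $\eta$ and $H$.*

*(b) For every $\alpha>0$ there are arbitrarily large $A$ for which an $(\alpha,A-\alpha)$-spaced selector of mass at least $(1-\eta)A/\alpha$ exists.*

*Proof.* Put $\zeta=\eta/8$ and $L=\lceil1/\zeta\rceil$. In both parts we use a plain block on $b$ variables, with $G$ specified below.

The ordinary letters are the integers $l$ for which $[l\alpha/L,(l+1)\alpha/L)$ meets $[b-\sqrt{bG/\zeta},\,b+\sqrt{bG/\zeta}]$. The block returns $l$ if its sum lies in the corresponding interval, and $*$ if it lies in none. By Chebyshev's inequality, $\nu(*)\le\zeta/G$. We let $\mathcal R=\{*\}$ with probability $\zeta$, which gives (3.2) for $*$. It remains to define $\mathcal R$ in the other case.

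(a) Let $\mathcal R$ consist of the ordinary letters in a uniformly chosen residue class modulo $L+1$. Partners have sums more than $\alpha$ apart. Since $\nu(l)\le\alpha/(L\rho_b)$, condition (3.2) holds with

$$G=(1-\zeta)\frac L{L+1}\frac{\rho_b}\alpha\in[1,3H].$$

The size of the alphabet is bounded in terms of $\eta$ and $H$. Apply Lemma 3.5.

(b) Fix an integer $k\ge2$, and put $A=k\alpha(L+1)/L$ and $G=(1-2\zeta)k$. Draw $y$ with density $f_b$ and let $l=\lfloor Ly/\alpha\rfloor$. Let $\mathcal R$ consist of the ordinary letters among $l+i(L+1)$, $0\le i<k$. The sums of partners differ by more than $\alpha$ and at most $A-\alpha$.

Take $b$ large. By (3.1), for every ordinary letter $\sigma$, each of the $k$ values of $l$ that put $\sigma$ in $\mathcal R$ has probability at least $(1-\zeta)\nu(\sigma)$. So (3.2) holds. Lemma 3.5 gives mass at least $(1-4\zeta)G\ge(1-\eta)A/\alpha$. ∎

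### 3.4. The intermediate scales

There are about $\ln g$ scales in between, and their losses must be summable. The size in Lemma 3.4 is exponential in $Q$, so we need accuracy $\zeta$ from far fewer than $1/\zeta$ letters. The point of the next lemma is that the exponent $10/11$ is less than 1. Its first step adapts the even-permutation construction of Körner, Malvenuto and Simonyi [9].

**Lemma 3.7.** *There is $\zeta_0>0$ such that, for $0<\zeta\le\zeta_0$ and $A\ge1/\zeta$, some $(A,(1+3\zeta)A)$-spaced selector has mass at least $2(1-6\zeta)$, multiplicity at most 2, and at most $A^2\exp(\zeta^{-10/11})$ variables.*

*Proof.* Put $\alpha=\zeta A\ge1$, $\Delta=(1+2\zeta)A$ and $n=\lceil\Delta^2\rceil$.

*Step 1: hitting a short interval.* Take $k=\lfloor(10\zeta^2)^{-1/5}\rfloor\ge3$ groups of $b=\lceil4k^4\alpha^2\rceil$ variables, with sums $y_1,\dots,y_k$. Note that $2kb\le n$. Select the complement of group $i$ when both of the following hold:

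- the sums $y_j$, $j\ne i$, are pairwise more than $\alpha$ apart;
- the sequence $(y_1,\dots,y_{i-1},+\infty,y_{i+1},\dots,y_k)$ has an even number of inversions.

Suppose that this holds for both $i$ and $j\neq i$, and that $|y_i-y_j|\le\alpha$. Then no other sum lies between $y_i$ and $y_j$. The order patterns of the two sequences thus differ by a transposition, which contradicts their equal parity. So the selector is $(\alpha,\infty)$-spaced.

Two given sums are within $\alpha$ with probability at most $2\alpha/\sqrt b\le k^{-2}$. The first condition therefore has probability at least $1/2$. Exchanging two retained groups preserves this condition and reverses the parity. Hence the mass is at least $k/4$.

Apply Lemma 3.3 with $M=4$ and $R=4\sqrt n$, and use (3.1). For each $t\in[n,n+2\Delta]$, we get an exclusive selector $\mathcal B_t$ of order $n$ whose selected sums lie in $[t-\alpha,t]$. Adding unused variables, we may assume that it has $2n$ variables. Its mass $W_t$ is at least a constant times $k\alpha/\sqrt n$. Thus

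$$W_t\ge p:=c\,\zeta^{3/5}$$

for an absolute constant $c>0$.

*Step 2: a block with few letters.* Use $J=\lceil p^{-1}\ln(1/\zeta)\rceil$ rounds of $2n$ variables each. At round $r$, let $s_r$ be the sum of all variables of the earlier rounds, and put

$$l=\lceil(s_r+n)/\Delta\rceil,\qquad t_u=(l+u)\Delta-s_r\in[n,n+2\Delta]\quad(u=0,1).$$

Using the seed, choose $u$ with probability $p/(2W_{t_u})$, and choose neither value with the remaining probability. If $u$ is chosen and $\mathcal B_{t_u}$ selects a set in round $r$, stop. In this case $Z$ consists of that set and all earlier rounds, and the letter is $(r,l,u)$. If no round stops, $Z$ consists of all variables and the letter is $*$. Since $\mathcal B_t$ is exclusive, this rule is a block.

Given that round $r$ is reached, and given the past, each of $(r,l,0)$ and $(r,l,1)$ has probability exactly $p/2$. These two letters give the same $|Z|$, and their sums lie in $[(l+u)\Delta-\alpha,(l+u)\Delta]$. The two sums therefore differ by an amount in $[(1+\zeta)A,(1+3\zeta)A]$.

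Replace the letter by $*$ also when

$$|s_r-\mathbb Es_r|>4\sqrt{2nJ}\,\ln(1/\zeta).$$

We have $\mathbb Ee^{\theta(v_1-1)}\le e^{\theta^2}$ for $|\theta|\le1/2$. Taking $\theta=\pm1/(2\sqrt{2nJ})$ shows that the displayed event has probability at most $3\zeta^2$ for each $r$. For small $\zeta$, it follows that

$$\nu(*)\le(1-p)^J+3J\zeta^2\le2\zeta.$$

The equality $\nu(r,l,0)=\nu(r,l,1)$ is preserved. The number of letters is now

$$Q=O\big(J^{3/2}\ln(1/\zeta)\big)=O\big(\zeta^{-9/10}\ln^{5/2}(1/\zeta)\big).$$

*Step 3: pairing the letters.* Put $G=2/(1+\nu(*))\ge2(1-2\zeta)$. Let $\mathcal R=\{(r,l,0),(r,l,1)\}$ with probability $G\nu(r,l,0)$, and let $\mathcal R=\{*\}$ with probability $G\nu(*)$. These probabilities sum to 1.

Lemma 3.5 gives the stated spacing, mass and multiplicity, on at most $4nJ(Q/\zeta)^{Q+3}$ variables. Since $9/10<10/11$, this number is at most $A^2\exp(\zeta^{-10/11})$ for small $\zeta$. ∎

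### 3.5. Putting the scales together

***Proof of Theorem 3.2.*** We may take $\eta<1/10$, and it suffices to prove property 2 with $6\eta$ in place of $\eta$. All constants below depend only on $\eta$.

The *product* of two selectors on disjoint variables selects the unions of their selected sets. Masses and multiplicities multiply, and deficits add. By the triangle inequality, the product of an $(\eta,A-\eta)$-spaced selector and an $(A,\beta)$-spaced selector is $(\eta,A+\beta-\eta)$-spaced.

Choose $j_0\ge2$ with

$$2\sum_{j\ge j_0}j^{-11/10}\le\min\{\eta/8,\zeta_0\}.$$

Lemma 3.6(b) gives $A_0\ge j_0^2$ and an $(\eta,A_0-\eta)$-spaced selector of mass at least $(1-\eta)A_0/\eta$. For an integer $T\ge0$, define

$$\zeta_i=(j_0+\min\{i,T-i\})^{-11/10},\qquad A_{i+1}=(2+3\zeta_i)A_i\qquad(0\le i<T).$$

Then $\sum_i\zeta_i\le\eta/8$, $\ 2^iA_0\le A_i\le2^{i+1}A_0$, and $A_i\ge1/\zeta_i$.

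Multiply the initial selector successively by those of Lemma 3.7 with parameters $(\zeta_i,A_i)$. At each step, the ratio of the mass to $A_i/\eta$ is multiplied by at least

$$\frac{2(1-6\zeta_i)}{2+3\zeta_i}\ge1-8\zeta_i.$$

The result is an $(\eta,A_T-\eta)$-spaced selector $\mathcal A_T$ of mass at least $(1-2\eta)A_T/\eta\ge2^T$. The number of variables added is at most

$$\sum_{i<T}4^{i+1}A_0^2\,e^{j_0+T-i}=O(4^T),$$

because $e<4$. So, for a constant $M_1\ge4A_0^2$, the selector $\mathcal A_T$ has at most $M_14^T$ variables and multiplicity at most $M_12^T$.

Suppose first that $g$ exceeds a sufficiently large constant. Take the largest $T$ with $M_14^T\le\eta g$, and put $b=\lceil(1-\eta)g\rceil$. Then

$$2\le\sqrt b/A_T\le2\sqrt{M_1/\eta},\qquad\rho_b\ge(1-\eta)\rho_g.$$

Multiply $\mathcal A_T$ by the selector of Lemma 3.6(a) with $\alpha=A_T$. For the finitely many remaining values of $g$, use Lemma 3.6(a) alone, with $b=g$ and $\alpha=\eta$.

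In both cases we obtain an $(\eta,\infty)$-spaced selector of deficit at most $g$ and mass

$$W\ge(1-4\eta)\rho_g/\eta.$$

For a constant $M$, it has at most $Mg$ variables and multiplicity at most $MW$. Counting each variable of $\mathcal A_T$ as a group, it has at most $\eta g+M$ groups.

Finally, apply Lemma 3.3 with $n=t=h$ and $R=\eta\sqrt h$. If $\kappa_0$ is small, then $Mg\le h/2$ and $4M^2g/R^2\le\eta$. Moreover, $h\ge1/\kappa_0$ is large, so by (3.1) the infimum in that lemma is at least $(1-\eta)/\sqrt{2\pi h}$. The mass is thus at least $(1-6\eta)\rho_g/\sqrt{2\pi h}$.

Number the appended variables first; there are at least $h/2$ of them. Add unused variables to make the deficit exactly $g$. The appended and the unused variables form two further groups. ∎

## 4. A game that attains the bounds

Fix $\eta<1/10$ and take $\kappa$ sufficiently small in terms of $\eta$. Since $d\ge1/\kappa$, this also makes $d$ large. We prove the theorems with a fixed multiple of $\eta$ in place of $\eta$, which suffices. Put

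$$\ell=\frac1{2d},\qquad\tau=\Big(1-\frac\eta3\Big)\frac{|K|\epsilon}h.$$

From (2.2) we have $\ell h/\epsilon\ge3.5\ln d$.

**Lemma 4.1.** *For $1\le g'\le g$, there are compact sets $C_I\subset(0,\ell)^I$ that form an exclusive selector of order $h$ on $h+g'$ variables, with properties 3 and 4 of Theorem 3.2. On each $C_I$ we have $\epsilon-\epsilon/h\le S_I\le\epsilon$ and $S_K>\tau$. Moreover,*

$$\sum_I\operatorname{vol}(C_I)\ge(1-3\eta)\,\rho_{g'}\,\frac{\epsilon^h}{h!}.$$

*Proof.* Take the selector of Theorem 3.2. Remove from each $A_I$ the points with a coordinate at least $\ell h/\epsilon$, and those with $S_K\le(1-\eta/3)|K|$. By exclusivity, a union bound and Chernoff's bound, the mass lost is at most $d^{-5/2}+e^{-c(\eta)h}=o(h^{-1/2})$.

On what remains, the density $e^{-S_I}$ is at most $e^{\eta-h}$. After all coordinates are multiplied by $\epsilon/h$, the total volume is therefore at least

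$$e^{-\eta}(1-\eta-o(1))\,\rho_{g'}\,\frac{(e\epsilon/h)^h}{\sqrt{2\pi h}}.$$

Use $h!\ge\sqrt{2\pi h}\,(h/e)^h$ and pass to compact subsets of nearly the same volume. ∎

Choose $\epsilon'\in(\epsilon,\epsilon+\epsilon/h)$ with $(1-\epsilon')^{N-h}\ge(1-\eta)(1-\epsilon)^{N-h}$. Then $0<\epsilon'-S_I<\ell$ on $C_I$, and

$$\frac{N!}{(N-h)!}\,(1-\epsilon')^{N-h}\sum_I\operatorname{vol}(C_I)\ge(1-4\eta)\rho_{g'}B.\tag{4.1}$$

We also need a standard criterion for nondegeneracy.

**Lemma 4.2.** *Under Assumption 1.1, suppose that every $x\in\mathcal X$ lies on the boundary of $\mathcal X_\delta$ with probability zero. Then Assumption 1.3 holds.*

*Proof.* If constraint $i$ is not of support, then $x_N^*$ equals the solution computed without $\delta_i$, which is independent of $\delta_i$. So, almost surely, $x_N^*$ is interior to every constraint that is not of support. Deleting all these constraints leaves the feasible set unchanged near $x_N^*$. By convexity, $x_N^*$ remains a solution. ∎

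***Proof of Theorem 2.2(a).*** Use Lemma 4.1 with $g'=g$, and let $\mathcal X=[-1,\ell]^d$.

*Scenarios.* For $q\in[0,1/2]$, the law $\mathbb P_q$ produces:

- for each $j=1,\dots,d$, with probability $\ell$, a constraint $x_j\le t$ of *class* $j$, with $t$ uniform on $(0,\ell)$;
- with probability $q$, a *floor* constraint $x_d\ge-t$, with $t$ uniform on $(0,1)$;
- with probability $1/2-q$, no constraint.

Any $q$ will do for the present theorem. Let $v_j$ now denote the smallest sampled threshold of class $j$, with $v_j=\ell$ if the class is absent.

*Costs.* A *cell* $a$ consists of an index set $I_a$, a compact set $C_a\subseteq[0,\ell]^{I_a}$, and Lipschitz targets $y_{a,j}(x_{I_a})\in[-1,\ell]$ for the players $j\notin I_a$.

Each nonempty $C_I$ gives a cell. One chosen player $j(I)\notin I$ has target $\epsilon'-\sum_{i\in I}x_i$, clipped to $[0,\ell]$. The other omitted players have target 0.

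We add a *reserve* cell. It has index set $\{1,\dots,h\}$, compact set $\{v\in[0,\ell]^h:S_K\le\tau\}$, and all targets equal to $-1$.

The cylinders $\{x\in\mathcal X:x_{I_a}\in C_a\}$ are compact and pairwise disjoint. Hence, for small $r_0>0$, the functions

$$\chi_a(x)=\max\{0,\ 1-\operatorname{dist}(x_{I_a},C_a)/r_0\}$$

have disjoint supports. Player $j$ minimizes $\frac12(x_j-\psi_j(x))^2$, where

$$\psi_j(x)=\ell-\sum_{a:\,j\notin I_a}\chi_a(x)\,\big(\ell-y_{a,j}(x_{I_a})\big).$$

The function $\psi_j$ does not depend on $x_j$. The Nash equilibria are therefore the solutions of (1.1) with $F_j(x)=x_j-\psi_j(x)$. Equivalently, each $x_j$ is the projection of $\psi_j(x)$ onto the feasible interval of player $j$, whose right endpoint is $v_j$.

*Existence and uniqueness.* Let $x$ be an equilibrium. If $\chi_a(x)>0$, then $\psi_j(x)=\ell$ for all $j\in I_a$. Hence $x_{I_a}=v_{I_a}$ and $\chi_a(v)=\chi_a(x)>0$. The cell $a$ is thus determined by $v$, and so are the remaining coordinates of $x$. If instead all $\chi_a(x)$ vanish, then $x=v$ and all $\chi_a(v)$ vanish.

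So $v$ determines which case occurs. In each case the point just described is an equilibrium. Assumption 1.1 follows, and Lemma 4.2 gives Assumption 1.3.

*Risk and complexity.* Consider the event that $v_I\in C_I$ and $v_{j(I)}>\epsilon'-S_I$. On it, the equilibrium has $x_I=v_I$ and $x_{j(I)}=\epsilon'-S_I$, and its other coordinates are zero. Its risk is exactly $\epsilon'$.

Almost surely, deleting the tightest constraint of a class $j\in I$ lets player $j$ improve, while deleting any other constraint preserves the equilibrium. Thus $s_N^*=h$.

These events are disjoint for different $I$. To compute their probabilities, choose which $h$ scenarios supply $v_I$. The other $N-h$ scenarios must avoid a set of probability $\epsilon'$. The total probability is the left side of (4.1). So, for every $q$,

$$\mathbb P_q^N\{V(x_N^*)>\epsilon\wedge s_N^*=h\}\ge(1-4\eta)\rho_gB.\tag{4.2}$$

Lemma 2.6 completes the proof. ∎

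***Proof of Theorem 2.3.*** We use the same game. Let $E$ be the event that all $d$ classes occur and $S_K\le\tau$. Its probability does not depend on $q$.

Some class is absent with probability at most $de^{-N\ell}\le d^{-5/2}$. On $(0,\ell)^K$, the vector $v_K$ has density

$$\frac{N!}{(N-|K|)!}(1-S_K)^{N-|K|}.$$

Integrating this expression over the part of the unit simplex where $S_K>\tau$ gives $\Pr\{\mathrm{Bin}(N,\tau)<|K|\}$. Since $N\tau\ge(1+\eta/3)|K|$, this is at most $e^{-c(\eta)h}$. Hence $\Pr(E)\ge1-d^{-2}/2$.

On $E$, the reserve cell determines the equilibrium. The complexity is $h$ if no floor constraint is sampled, and $h+1$ otherwise. The polynomial $p(q)=\mathbb P_q^N\{s_N^*=h\}$ therefore satisfies

$$p(0)\ge1-d^{-2},\qquad p(1/2)\le d^{-2}/2+2^{-N}\le d^{-2}.$$

For $\vartheta\in[d^{-2},1-d^{-2}]$, let $q(\vartheta)$ be the smallest solution of $p(q)=\vartheta$ in $[0,1/2]$. This function is monotone, hence Borel.

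Draw $\vartheta$ from the prescribed law and use $\mathbb P_{q(\vartheta)}$. The induced marginal is $\pi'_h$, and (4.2) gives

$$\mathrm P\{V_\vartheta(x_N^*)>\epsilon\mid s_N^*=h\}\ge\frac{(1-4\eta)\rho_gB}{\int p\,\pi'_h(\mathrm dp)}\ge\frac{1-4\eta}{1+2\kappa}\,U_h(\epsilon).$$

The upper bound is Proposition 2.1. ∎

## 5. A strongly monotone example

The operator of section 4 need not be monotone. We now obtain strong monotonicity by spending a small fraction of the $d-h$ spare dimensions.

***Proof of Theorem 2.2(b).*** Apply Lemma 4.1 with $g'=\lfloor(1-2\eta)g\rfloor$. Since $g\ge1/\kappa$ is large, $\rho_{g'}\ge(1-2\eta)\rho_g$.

Use coordinates $z_0,\dots,z_{h+g'}$, and one coordinate $r_\Gamma$ for each group $\Gamma$ in property 4. Their number is at most $h+g'+\eta g'+M+1\le d$. Add unused coordinates to reach dimension $d$. Let

$$\mathcal X=\{x:\ \theta\le r_\Gamma\le1\ \text{ for all }\Gamma\},$$

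where $\theta\in(0,1/2]$ is chosen below.

Each class $j=0,\dots,h+g'$ has probability $\ell$ and a threshold $t$ uniform on $(0,\ell)$. Class 0 imposes $z_0\le t$. Class $j\ge1$ imposes $z_j\le t\,r_{\Gamma(j)}$, where $\Gamma(j)$ is the group of $j$. The remaining scenarios impose nothing.

For $v\in C_I$, define the point $x(I,v)$ by

$$z_0=\epsilon'-S_I,\qquad(z_j,r_{\Gamma(j)})=\begin{cases}(v_j,1),&j\in I,\\(0,\theta),&j\notin I,\end{cases}$$

with the unused coordinates equal to zero. At this point define $F$ by the identity

$$F(x(I,v))^Ty=\sum_{j\in I}(1-v_j)\big(v_jr_{\Gamma(j)}(y)-z_j(y)\big)\qquad\forall y\in\mathbb R^d.\tag{5.1}$$

The right side vanishes at $y=x(I,v)$. For $x=x(I,v)$ and $x'=x(I',v')$, expansion gives

$$(F(x)-F(x'))^T(x-x')=\sum_{j\in I\cap I'}(v_j-v'_j)^2-\theta\sum_{j\in I\setminus I'}v_j(1-v_j)-\theta\sum_{j\in I'\setminus I}v'_j(1-v'_j).$$

If $I=I'$, this is at least $\|x-x'\|^2/(h+1)$. If $I\ne I'$, exclusivity and compactness bound the first sum below by some $\gamma_0>0$. The subtracted terms total at most $2\epsilon\theta\le\theta$, and we choose $\theta\le\gamma_0/2$.

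The set of points $x(I,v)$ is bounded, so $F$ is strongly monotone on it. It is also Lipschitz there, because points with different $I$ are at least $1/2$ apart.

For small $s>0$, the map $x\mapsto x-sF(x)$ is therefore a strict contraction on this set. By Kirszbraun's theorem [8], it extends to a map $\Phi:\mathbb R^d\to\mathbb R^d$ with the same Lipschitz constant. Then $F=(\mathrm{id}-\Phi)/s$ is a Lipschitz and strongly monotone extension.

Every feasible set is nonempty. The solutions of (1.1) are the fixed points of $\Phi$ followed by projection onto that set, so Assumption 1.1 holds. Since $r_\Gamma\ge\theta>0$, Lemma 4.2 gives nondegeneracy.

Suppose that the smallest thresholds satisfy $v_I\in C_I$ and $v_0>\epsilon'-S_I$. Then $x(I,v_I)$ is feasible. The tightest constraints of the classes in $I$ already make (5.1) nonnegative, so this point is the solution, and no other constraint is of support.

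Almost surely, deleting one of these $h$ constraints allows the corresponding $z_j$ to increase, which makes (5.1) negative. Hence the complexity is $h$. The risk is $\epsilon'$.

As in section 4, these events have total probability equal to the left side of (4.1). This is at least $(1-6\eta)\rho_gB$, and Lemma 2.6 completes the proof. ∎

## 6. Conclusions

For optimization problems, the bound of [5] can be replaced by a binomial tail [1]. For equilibrium problems in the range (2.2), it is asymptotically the true worst case. The resulting conditional assessment is asymptotically exact as well, under the conditions of Theorem 2.3. When $d-h$ is also large, strong monotonicity does not improve the joint bound.

The constants $\kappa$ produced by the proof are very small, so the results do not exclude numerical improvements in moderate dimension. We have not determined the exact constant when $d-h$ is a fixed fraction of $d$, or for risk levels outside (2.2).
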